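# The exact scope of the ε-subdifferential test for strict local minima of differences of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Valkonen characterised strict local minimisers of $g-h$ on $\mathbb R^m$, for closed convex $g$ and finite convex $h$, by interior inclusions of ε-subdifferentials and a condition on mutual linearity. On any normed space, and at any point of the domain of a closed proper convex $h$, we determine exactly when this characterisation is valid for all $g$. We do the same for a version for strong minimisers, which requires only that certain second differences of $h$ tend to zero. Without that condition, ε-subdifferentials for arbitrarily small ε cannot decide local minimality; with it, they give the exact moduli of growth. In Valkonen's setting we also compute the largest range of ε for which his inclusions hold.

**Keywords** Diff-convex · Strict local optimality · ε-subdifferential

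**Mathematics Subject Classification** 90C26 · 90C46 · 49J52

## 1 Introduction

Consider $f:=g-h$, where $g$ and $h$ are closed proper convex functions, finite at $\hat y$. By a theorem of Hiriart-Urruty [5] (see also [6]), $\hat y$ minimises $f$ globally exactly when

$$\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y)\quad\text{for all }\varepsilon\ge0. \tag{1}$$

For finite $h$ on $\mathbb R^m$, Dür [4] proved that (1) for small ε is sufficient, but not necessary, for local minimality. Bomze and Lemaréchal [2] obtained necessity for strongly convex $g$, and a finite-dimensional characterisation through perturbed ε-subdifferentials. Sufficient conditions of Dür's type in locally convex spaces appear in [3]. The closest work is that of Valkonen [8, Theorem 1]. For finite $h$ on $\mathbb R^m$, he showed that $\hat y$ is a *strict* local minimiser if and only if the inclusion is interior for all small $\varepsilon>0$ and the set of mutual linearity of $g$ and $h$ is $\{\hat y\}$.

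We drop both finite dimension and finiteness of $h$, and find the exact range of validity of this theorem. It holds for every $g$ if and only if $h$ satisfies a condition (H) on second differences and a weak compactness condition (W). In $\mathbb R^m$ this means that, near $\hat y$, the domain of $h$ is a closed cone on which $h$ is continuous. For *strong* minimisers, which in the setting of [8] are the same as strict ones, we give a version that holds for every $g$ if and only if (H) holds. This covers all continuous $h$ on all normed spaces, and some nowhere continuous ones.

Section 2 fixes notation, and Sect. 3 proves these results. In Sect. 4 we compute the largest admissible range of ε and deduce sharp forms of the theorems of Dür and of Bomze and Lemaréchal. Growth rates are treated in Sect. 5, and Sect. 6 comments on related results.

## 2 Definitions

Let $X\neq\{0\}$ be a real normed space with dual $X^*$, and let $B$ and $B^*$ be the closed unit balls. We move the reference point to the origin and subtract constants. Accordingly, $\Gamma$ denotes the set of closed convex functions $u:X\to\mathbb R\cup\{\infty\}$ with $u(0)=0$. Such functions are weakly lower semicontinuous and bounded below on bounded sets, and $u(ty)/t$ is non-decreasing in $t>0$.

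**Assumption 1** We have $g,h\in\Gamma$ and $f=g-h$, where $f=\infty$ outside $\operatorname{dom}g$ and $f=-\infty$ on $\operatorname{dom}g\setminus\operatorname{dom}h$.

For $u\in\Gamma$, write $\partial_\varepsilon u:=\{z\in X^*\mid \langle z,y\rangle\le u(y)+\varepsilon\text{ for all }y\}$. For $\varepsilon>0$ this set is non-empty, and [9, Sect. 2.4]

$$u'_\varepsilon(y):=\inf_{t>0}\frac{u(ty)+\varepsilon}{t}=\sup_{z\in\partial_\varepsilon u}\langle z,y\rangle. \tag{2}$$

In particular $u'_\varepsilon\le u+\varepsilon$, and $(u+\nu)'_\varepsilon=u'_\varepsilon+\nu$ for any continuous norm $\nu$. For $\varepsilon>0$ and $s,\eta\ge0$, the inclusion

$$\partial_\varepsilon h+sB^*\subset\partial_{\varepsilon+\eta}\,g \tag{3}$$

is therefore equivalent to $h'_\varepsilon+s\|\cdot\|\le g'_{\varepsilon+\eta}$. It is also equivalent to the validity, for all $y\in\operatorname{dom}g$, of

$$h'_\varepsilon(y)-\varepsilon+s\|y\|\le g(y)+\eta. \tag{4}$$

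As in [8], let $C_\varepsilon:=\{z\mid z+\partial_\varepsilon h\subset\partial_\varepsilon g\}$. With the interior taken in the dual norm, consider the condition

$$\text{there is }\bar\varepsilon>0\text{ such that }0\in\operatorname{int}C_\varepsilon\text{ for all }\varepsilon\in(0,\bar\varepsilon). \tag{SDI}$$

Dür's condition (SDI′) is the same with $0\in C_\varepsilon$.

For $\delta\ge0$, the *δ-mutual linearity set* $L_\delta$ consists of those $y$ for which some $a\in\mathbb R$ satisfies

$$|g(ty)-ta|\le\delta\quad\text{and}\quad|h(ty)-ta|\le\delta\qquad\text{for all }t\in[0,1].$$

These sets increase with δ and are star-shaped about $0$, and $|f|\le2\delta$ on $L_\delta$.

The origin is a *strong local minimiser*, with radius $\rho>0$, if

$$\psi(r):=\inf\{f(y)\mid r\le\|y\|\le\rho\}>0\quad\text{for all }r\in(0,\rho].$$

A sequence is *annular* if it is bounded and bounded away from $0$. Our two conditions on $h$ are the following.

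**(H)** $\kappa(r):=\sup\{h(2y)-2h(y)\mid y\in\operatorname{dom}h\cap rB\}$ tends to $0$ as $r\searrow0$.

**(W)** For some $r>0$, every annular sequence in $\operatorname{dom}h\cap rB$ has a subsequence $(y_k)$ that converges weakly to some $y\in\operatorname{dom}h\setminus\{0\}$, with $h(y_k)\to h(y)$.

Finally, suppose $2y\in\operatorname{dom}h$. Define $e(y)$ so that $h(y)+e(y)$ is the right derivative of $t\mapsto h(ty)$ at $t=1$. Convexity gives

$$0\le e(y)\le h(2y)-2h(y),\qquad h(ty)\ge th(y)+(t-1)e(y)\quad(t\ge0), \tag{5}$$

and hence

$$\frac{h(ty)+\varepsilon}{t}\ge h(y)+e(y)+\frac{\varepsilon-e(y)}{t}\qquad(t>0). \tag{6}$$

## 3 Strict local optimality

Our main result concerns two equivalences, of which the first is Valkonen's.

**(I)** The origin is a strict local minimiser of $f$ if and only if $L_0=\{0\}$ and (SDI) holds.

**(II)** The origin is a strong local minimiser of $f$ if and only if $\operatorname{diam}L_\delta\to0$ as $\delta\searrow0$ and (SDI) holds.

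**Theorem 1** *Let $h\in\Gamma$.*

*(a) Statement (I) is true for every $g\in\Gamma$ if and only if (H) and (W) hold.*

*(b) Statement (II) is true for every $g\in\Gamma$ if and only if (H) holds. In that case, a strong local minimiser with radius ρ satisfies (SDI) with $\bar\varepsilon=\inf_{\|y\|=\rho}f(y)$.*

*(c) If (H) fails, there are $c>0$ and $g_1,g_2\in\Gamma$ with $\partial_\varepsilon g_1=\partial_\varepsilon g_2$ for all $\varepsilon\in[0,c]$, such that the origin is a strong local minimiser of $g_1-h$ but not a local minimiser of $g_2-h$. Both pairs satisfy (SDI) and $\operatorname{diam}L_\delta\to0$.*

The proof uses five lemmas. The first three give the optimality conditions, and the last two show that (W) is needed. Lemma 2 adapts the sufficiency argument of [4] and [8, Lemma 3], with $e(y)$ in place of the linearisation error of a subgradient, since subgradients need not exist here.

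**Lemma 1** *Let $\varepsilon,\rho>0$ and $s,\eta\ge0$. If (4) holds on $\operatorname{dom}g\cap\rho B$, and $f(w)\ge\varepsilon+s\rho$ whenever $\|w\|=\rho$, then (3) holds.*

*Proof* For $y=\lambda w$ with $\|w\|=\rho$ and $\lambda>1$,

$$g(y)\ge\lambda g(w)\ge\lambda\big(h(w)+\varepsilon+s\rho\big)\ge h'_\varepsilon(y)+s\|y\|.$$

Thus (4) also holds outside $\rho B$. □

**Lemma 2** *Fix $s,\eta\ge0$. If $\kappa(r)<\bar\varepsilon$ and (3) holds for all $\varepsilon\in(0,\bar\varepsilon)$, then $f(y)\ge s\|y\|-\eta$ on $rB$.*

*Proof* Let $y\in\operatorname{dom}g\cap rB$. By (4), $h'_\varepsilon(y)<\infty$, so $2^{-n}y\in\operatorname{dom}h$ for some $n$. As $\kappa(r)<\infty$, repeated doubling gives $2y\in\operatorname{dom}h$, and $e(y)\le\kappa(r)<\bar\varepsilon$. For $\varepsilon\in(e(y),\bar\varepsilon)$, (6) yields $h'_\varepsilon(y)\ge h(y)+e(y)$. Insert this in (4) and let $\varepsilon\searrow e(y)$. □

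**Lemma 3** *Assume (H). Let $(y_k)$ be annular, with $2y_k\in\operatorname{dom}h$, $e(y_k)\to\varepsilon\in(0,\infty)$ and $f(y_k)\to0$. Then $0\notin\operatorname{int}C_\varepsilon$.*

*Proof* Choose $r>0$ with $\kappa(r)\le\varepsilon$. If $ty_k\in\operatorname{dom}h\cap rB$, then $h(2ty_k)+\varepsilon\le2(h(ty_k)+\varepsilon)$, so doubling $t$ does not increase the quotient in (2). The infimum may therefore be restricted to $t>r/\|y_k\|$. By (6),

$$h'_\varepsilon(y_k)\ge h(y_k)+e(y_k)-|\varepsilon-e(y_k)|\,\|y_k\|/r=h(y_k)+\varepsilon+o(1).$$

If $sB^*\subset C_\varepsilon$, then (4) gives $f(y_k)\ge s\|y_k\|+o(1)$, which forces $s=0$. □

**Lemma 4** *If a bounded sequence $(y_k)$ has no subsequence converging weakly to a non-zero point, then some continuous norm ν on $X$ satisfies $\liminf\nu(y_k)=0$.*

*Proof* The closed span $Y$ of the sequence is separable, so there are $z_1,z_2,\ldots\in B^*$ separating its points. After passing to a subsequence, $\langle z_n,y_k\rangle\to\alpha_n$ for each $n$.

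At most one $v\in Y$ satisfies $\langle z_n,v\rangle=\alpha_n$ for all $n\ge1$. If it exists and is non-zero, it is not the weak limit of $(y_k)$. We then choose $z_0\in B^*$ and a further subsequence with $\langle z_0,y_k\rangle\to\alpha_0\ne\langle z_0,v\rangle$. Otherwise put $z_0=0$ and $\alpha_0=0$.

Define $T:X\to\ell^1$ by $Ty:=(2^{-n}\langle z_n,y\rangle)_{n\ge0}$, and let $\alpha:=(2^{-n}\alpha_n)_{n\ge0}$. Then $T$ is bounded and injective on $Y$, $Ty_k\to\alpha$, and no non-zero $v\in Y$ has $Tv=\alpha$. Consequently the continuous seminorm

$$\nu(y):=\operatorname{dist}(y,Y)+\operatorname{dist}(Ty,\mathbb R\alpha)$$

vanishes only at $0$, and $\nu(y_k)\to0$. □

**Lemma 5** *If (H) holds and (W) fails, then for some $g\in\Gamma$ the origin is a strict local minimiser of $g-h$ and (SDI) fails.*

*Proof* We distinguish three cases.

*Case 1: some annular sequence $(y_k)$ in $\operatorname{dom}h$ has no subsequence converging weakly to a non-zero point.* Take ν from Lemma 4 and put $g:=h+\nu$. The origin is a strict minimiser. For every $\varepsilon>0$ we have $g'_\varepsilon(y_k)-h'_\varepsilon(y_k)=\nu(y_k)$, so $0\notin\operatorname{int}C_\varepsilon$.

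Suppose now that Case 1 does not occur. For each $r>0$ with $\kappa(r)<\infty$, the failure of (W) yields, after extraction of subsequences, an annular sequence in $\operatorname{dom}h\cap rB$ with

$$y_k\rightharpoonup y\ne0,\qquad h(y_k)\to a\in(-\infty,\infty],\qquad e(y_k)\text{ convergent}.$$

Here $h(y)\le a$, and equality with a finite value is excluded. Thus $a=\infty$ or $h(y)<a$. We call such a sequence a *jump sequence*.

*Case 2: some jump sequence has $e(y_k)\to0$.* Let $(\varepsilon_k)$ run through each of $1,\frac12,\frac13,\ldots$ infinitely often. Pass to a subsequence of $(y_k)$ so that $e(y_k)\le\varepsilon_k$. By (6), the infimum defining $h'_{\varepsilon_k}(y_k)$ may be restricted to $t\ge1$. Choose $t_k\ge1$ attaining it to within $1/k$, put $x_k:=t_ky_k$, and define

$$g:=\sup\{u\in\Gamma\mid u(x_k)\le h(x_k)+1/k\text{ for all }k\}.$$

Then $h\le g\in\Gamma$ and $g'_{\varepsilon_k}(y_k)\le h'_{\varepsilon_k}(y_k)+2/k$. Hence $0\notin\operatorname{int}C_{1/i}$ for every $i$, and (SDI) fails.

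For strict minimality it remains to show $g(x)>h(x)$ when $x\in\operatorname{dom}h$ and $0<\|x\|\le\|y\|$. It suffices to find $u\in\Gamma$, finite on $\operatorname{dom}h$, with $u(x)>h(x)$ and $u(x_k)\le h(x_k)$ for large $k$. Indeed, $(1-\tau)h+\tau u$ then takes part in the supremum for small $\tau>0$.

If $x$ is not a positive multiple of $y$, choose $z\in X^*$ with $\langle z,x\rangle>0>\langle z,y\rangle$, and take $u=h+z$. Otherwise $x=\lambda y$ with $0<\lambda\le1$. Then $h(x)/\lambda<a$, because either $a=\infty$ or $h(x)/\lambda\le h(y)<a$. Choose $z$ with $h(x)/\lambda<\langle z,y\rangle<a$, and take $u=z$. We get $u(x)>h(x)$, and $u(x_k)\le t_kh(y_k)\le h(x_k)$ for large $k$.

*Case 3: every jump sequence has $\lim e(y_k)>0$.* Take $r_j\searrow0$ with $\kappa(r_1)<\infty$, and jump sequences $(y_{jk})_k\subset r_jB$. Denote their limits by $y_j$, $a_j$ and $\varepsilon_j\in(0,\kappa(r_j)]$, and put

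$$g:=\sup\{u\in\Gamma\mid u(y_{jk})\le h(y_{jk})+1/k\text{ for all }j,k\}.$$

Again $h\le g\in\Gamma$. Lemma 3 gives $0\notin\operatorname{int}C_{\varepsilon_j}$, and $\varepsilon_j\to0$, so (SDI) fails.

Suppose that $g(x)=h(x)<\infty$ for some $x\ne0$. The epigraph of $g$ is the closed convex hull of the upward half-lines from $(0,0)$ and the points $(y_{jk},h(y_{jk})+1/k)$. So there are finitely supported weights $\lambda^n_{jk}\ge0$, of total mass at most one, such that

$$x^n:=\sum_{j,k}\lambda^n_{jk}y_{jk}\to x,\qquad \limsup_n\Big(S^n+\sum_{j,k}\lambda^n_{jk}/k\Big)\le h(x),$$

where $S^n:=\sum_{j,k}\lambda^n_{jk}h(y_{jk})\ge h(x^n)$. Lower semicontinuity forces $S^n\to h(x)$ and $\lambda^n_{jk}\to0$ for each $(j,k)$.

If $\sum_k\lambda^n_{jk}\to0$ for every $j$, then $r_j\to0$ would give $x=0$. Hence, for some $j$ and along a subsequence, $\sum_k\lambda^n_{jk}\to\Lambda>0$. Since the individual weights vanish,

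$$\sum_k\lambda^n_{jk}(y_{jk}-y_j)\rightharpoonup0,\qquad\sum_k\lambda^n_{jk}h(y_{jk})\to\Lambda a_j.$$

As $(S^n)$ is bounded and $h$ is bounded below on $r_1B$, the value $a_j$ is finite. Thus $h(y_j)<a_j$. For this one $j$, replace every $y_{jk}$ in $x^n$ by $y_j$. The resulting points $\tilde x^n$ converge weakly to $x$, while convexity gives

$$\limsup_n h(\tilde x^n)\le h(x)-\Lambda\big(a_j-h(y_j)\big)<h(x).$$

This contradicts weak lower semicontinuity. Hence $f(x)>0$ for all $x\ne0$. □

*Proof (Theorem 1)* *Sufficiency in (I) and (II), under (H).* Assume (SDI), and choose ρ with $\kappa(\rho)<\bar\varepsilon$. Lemma 2 gives $f\ge0$ on $\rho B$. Let $(y_k)\subset\rho B$ be annular, with $f(y_k)$ finite and tending to $0$. Then $2y_k\in\operatorname{dom}h$ and $e(y_k)\in[0,\kappa(\rho)]$. Lemma 3, applied to subsequences, shows that $e(y_k)\to0$. By (5), for $t\in[0,1]$,

$$th(y_k)-e(y_k)\le h(ty_k)\le g(ty_k)\le th(y_k)+f(y_k). \tag{7}$$

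So $y_k\in L_{\delta_k}$, where $\delta_k:=\max\{e(y_k),f(y_k)\}\to0$. If $\operatorname{diam}L_\delta\to0$, no such sequence exists, and the minimiser is strong. For a constant sequence, the argument shows that every zero of $f$ in $\rho B$ lies in $L_0$. Thus $L_0=\{0\}$ gives strict minimality.

*Necessity in (II), under (H).* Let the origin be a strong local minimiser with radius ρ. By star-shapedness, $L_\delta\subset rB$ whenever $2\delta<\psi(r)$, so $\operatorname{diam}L_\delta\to0$.

Fix $\varepsilon\in(0,\psi(\rho))$. Choose $r\in(0,\rho]$ with $\kappa(r)\le\varepsilon/2$, and then $s>0$ with

$$sr\le\varepsilon/4,\qquad s\rho\le\psi(r),\qquad\varepsilon+s\rho\le\psi(\rho).$$

For $y\in\operatorname{dom}g\cap rB$, taking $t=2$ in (2) gives

$$h'_\varepsilon(y)-\varepsilon\le h(y)-\varepsilon/4\le g(y)-s\|y\|.$$

For $r\le\|y\|\le\rho$, we have $h'_\varepsilon(y)-\varepsilon\le h(y)\le g(y)-s\rho$. Lemma 1 now yields $sB^*\subset C_\varepsilon$. So (SDI) holds with $\bar\varepsilon=\psi(\rho)$.

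*Necessity in (I), under (H) and (W).* Let $f>0$ on $\rho B\setminus\{0\}$, with ρ no larger than the radius in (W). If an annular sequence in $\rho B$ had $f(y_k)\to0$, then (W) would give a weak limit $y\in\rho B\setminus\{0\}$ of a subsequence, with $g(y)\le\lim g(y_k)=h(y)<\infty$. This is impossible. So the minimiser is strong, and the preceding step applies.

*Part (c).* If (H) fails, there are $c>0$ and $y_k\to0$ in $\operatorname{dom}h$ with $h(2y_k)-2h(y_k)>2c$. Put

$$\tilde h(y):=\sup\{\langle z,y\rangle-\varepsilon\mid0<\varepsilon\le c,\ z\in\partial_\varepsilon h\}=\sup_{0<\varepsilon\le c}\big(h'_\varepsilon(y)-\varepsilon\big).$$

From this definition, $\tilde h\in\Gamma$, $\tilde h\le h$, $\partial_\varepsilon\tilde h=\partial_\varepsilon h$ for $0<\varepsilon\le c$, and $\tilde h(2y)\le2\tilde h(y)+c$.

Let $g_1:=h+\|\cdot\|$ and $g_2:=\tilde h+\|\cdot\|$. Then $(g_i)'_\varepsilon=h'_\varepsilon+\|\cdot\|$ for $0<\varepsilon\le c$. Hence both pairs satisfy (SDI), and $\partial_\varepsilon g_1=\partial_\varepsilon g_2$ for these ε. Equality at $\varepsilon=0$ follows by intersection. The origin is a strong minimiser of $g_1-h$, so the sets $L_\delta$ of this pair shrink to it. On the other hand, for large $k$,

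$$g_2(2y_k)\le2h(y_k)+c+2\|y_k\|<h(2y_k),$$

so the origin is not a local minimiser of $g_2-h$.

Finally, let $y\in L_\delta$ for the pair $(g_2,h)$, with $3\delta<c$. Then $e(y/2)\le h(y)-2h(y/2)<c$, and (6) gives $\tilde h(y/2)=h(y/2)$. Therefore $\|y\|/2=(g_2-h)(y/2)\le2\delta$. This proves (c).

The function $g_2$ shows that (H) is necessary in (a) and (b). Lemma 5 then shows that (W) is necessary in (a). □

**Corollary 1** *(a) For $X=\mathbb R^m$, statement (I) is true for every $g\in\Gamma$ if and only if there are $r>0$ and a closed convex cone $K$ such that $\operatorname{dom}h\cap rB=K\cap rB$ and $h$ is continuous relative to this set. This is the case whenever $\operatorname{dom}h$ is polyhedral.*

*(b) If $h$ is continuous at $0$, then (II) is true for every $g\in\Gamma$, whereas (I) is true for every $g\in\Gamma$ if and only if $\dim X<\infty$.*

*Proof* (a) The stated condition gives (H) by continuity and (W) by compactness. Conversely, take $r$ as in (W), small enough that $\kappa(r)<\infty$, and let $K$ be the cone generated by $\operatorname{dom}h$. Doubling shows that $K\cap rB=\operatorname{dom}h\cap rB$. By (W), this set is closed and $h$ is continuous on it away from $0$. So $h$ is bounded above on $\{y\in K\mid\|y\|=r\}$, and convexity gives $h\le M\|\cdot\|$ on $K\cap rB$ for some $M$. With lower semicontinuity, this is continuity at $0$. The last claim holds because a closed convex function is continuous relative to any polyhedral subset of its domain [7, Theorems 10.2 and 20.5].

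(b) Continuity gives (H), and in finite dimension also (W). If $\dim X=\infty$, take a closed separable infinite-dimensional subspace $Y$ and functionals $z_n$ separating its points. Choose unit vectors $y_k\in Y\cap\bigcap_{n\le k}\ker z_n$. A subsequence can converge weakly only to $0$, so small multiples of this sequence violate (W). □

*Remark 1* In [8], the mutual linearity set consists of those $y$ with $g(y)=h(y)=\langle z,y\rangle$ for some $z\in\partial_0g\cap\partial_0h$. By convexity it is contained in $L_0$. The two sets coincide when $h$ is finite on $\mathbb R^m$ and (SDI) holds. Indeed, then $\partial_0h\subset\partial_0g$, and for $y\in L_0$ we may take $z\in\partial_0h$ attaining the directional derivative of $h$ along $y$. Thus [8, Theorem 1] is contained in the case $K=\mathbb R^m$ of Corollary 1.

*Example 1* On $L^1[0,1]$, let $h(y):=\int y\log y$ for $y\ge0$, and $h(y):=\infty$ otherwise. This function is nowhere continuous, and $\partial_0h=\emptyset$. Still, $h(2y)-2h(y)=2\|y\|\log2$ on its domain, so (II) holds for every $g$. Statement (I) can also hold in infinite dimension: in a Hilbert space with a unit vector $v$, the indicator of the cone $\{y\mid\|y\|\le2\langle v,y\rangle\}$ satisfies (H) and (W).

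*Example 2* Without (H), the test can fail even if $\operatorname{dom}g=\operatorname{dom}h$. On $\mathbb R^2$, let $q(y):=y_1^2/y_2$ for $y_2>0$, $q(0):=0$, and $q:=\infty$ elsewhere. Take $g:=\|\cdot\|+q/2$ and $h:=\max\{0,q-1\}$. Then $g'_\varepsilon=g$ and $h'_\varepsilon=\varepsilon q$ for $\varepsilon\le1$. So $B^*\subset C_\varepsilon$ for $\varepsilon\le1/2$, and $L_0=\{0\}$. Yet $f(y)=\|y\|-1$ along the parabola $q(y)=4$.

When only (W) fails, strict minimisers can still be detected with the perturbation of Bomze and Lemaréchal [2]. Let $g^\rho$ equal $g$ on $\rho B$ and $\infty$ elsewhere. The sum rule [9, Theorem 2.8.7] gives

$$\partial_\varepsilon g^\rho=\bigcup_{0\le\sigma\le\varepsilon}\Big(\partial_\sigma g+\frac{\varepsilon-\sigma}{\rho}B^*\Big).$$

**Theorem 2** *Assume (H). The origin is a strict local minimiser of $f$ if and only if $L_0=\{0\}$ and there are $\rho,\bar\varepsilon>0$ such that $h'_\varepsilon(y)<(g^\rho)'_\varepsilon(y)$ for all $\varepsilon\in(0,\bar\varepsilon)$ and $y\in\operatorname{dom}g\setminus\{0\}$.*

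*Proof* Let $f>0$ on $\rho B\setminus\{0\}$. Then $L_0=\{0\}$. The quotient $(g(ty)+\varepsilon)/t$ is lower semicontinuous and tends to $\infty$ as $t\searrow0$. So it attains its finite infimum over $(0,\rho/\|y\|]$ at some $t$, and there $g(ty)>h(ty)$. This gives the strict inequality.

Conversely, take $r\in(0,\rho]$ with $\kappa(r)<\bar\varepsilon$. Lemma 2, applied to $g^\rho$, gives $f\ge0$ on $rB$. Suppose $f(y)=0$ with $0<\|y\|\le r$. If $e(y)=0$, then $y\in L_0$ by (7), which is excluded. Otherwise (6), with $\varepsilon=e(y)$, gives $h'_\varepsilon(y)\ge g(y)+\varepsilon\ge(g^\rho)'_\varepsilon(y)$, again a contradiction. □

## 4 The range of ε and non-strict local optimality

The bound on $\bar\varepsilon$ in Theorem 1(b) is attained by $g(y)=|y|$ and $h(y)=2\max\{0,|y|-1\}$, with $\rho=1$. We now compute the thresholds for individual pairs. For $\gamma\in\mathbb R$ and $y\in\operatorname{dom}g$, put

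$$\omega(y,\gamma):=\sup_{0\le t<1}\frac{t\gamma-h(ty)}{1-t},\qquad\omega(y):=\omega(y,g(y)).$$

Also let $g^\infty(y):=\lim_{t\to\infty}g(ty)/t$ for $y\in X$, and $\inf\emptyset:=\infty$.

**Theorem 3** *For all $g,h\in\Gamma$,*

$$\inf\{\varepsilon>0\mid0\notin C_\varepsilon\}=\inf_{f(y)<0}\omega(y). \tag{8}$$

*If $X=\mathbb R^m$, $h$ is finite, and the origin is a strict local minimiser, then the largest $\bar\varepsilon$ admissible in (SDI) is*

$$\min\Big\{\inf_{y\ne0,\ f(y)\le0}\omega(y),\ \ \inf_{y\ne0}\ \sup_{t>0}\big(tg^\infty(y)-h(ty)\big)\Big\}. \tag{9}$$

*Proof* We use two observations.

(i) If $\gamma+\varepsilon\le h'_\varepsilon(y)$, then $\gamma\le h(y)$ and $\omega(y,\gamma)\le\varepsilon$. This is immediate from (2).

(ii) If $\gamma\le h(y)$ and $\omega:=\omega(y,\gamma)<\infty$, then $h'_\varepsilon(y)\ge\gamma+\omega$ for all positive $\varepsilon\ge\omega$. For this it suffices that $h(\tau y)\ge\tau(\gamma+\omega)-\omega$ for all $\tau\ge0$. The case $\tau\le1$ is clear. For $\tau>1$ with $h(\tau y)<\infty$, convexity and $\gamma\le h(y)$ give

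$$\frac{h(\tau y)-\gamma}{\tau-1}\ge\sup_{0\le t<1}\frac{\gamma-h(ty)}{1-t}=\gamma+\omega,$$

as required.

If $0\notin C_\varepsilon$, then $g(y)+\varepsilon<h'_\varepsilon(y)\le h(y)+\varepsilon$ for some $y$. Thus $f(y)<0$, and $\omega(y)\le\varepsilon$ by (i).

Conversely, let $f(y)<0$. For $\gamma<h(y)$, lower semicontinuity gives $h(ty)>\gamma$ for $t$ near $1$, so $\omega(y,\gamma)$ is finite. Being convex, $\omega(y,\cdot)$ is continuous on $(-\infty,h(y))$. For $\gamma\in(g(y),h(y))$, observation (ii) and (4) show that $0\notin C_\varepsilon$ whenever $0<\varepsilon-\omega(y,\gamma)<\gamma-g(y)$. Letting $\gamma\searrow g(y)$ proves (8).

In the setting of (9), $h'_\varepsilon$ is continuous and $g'_\varepsilon$ is lower semicontinuous. By compactness of the unit sphere, $0\notin\operatorname{int}C_\varepsilon$ exactly when $g'_\varepsilon(v)\le h'_\varepsilon(v)$ for some $v\ne0$. We always have $g'_\varepsilon(v)\le g^\infty(v)$, with equality unless the infimum in (2) is attained. So failure at ε means that some $y\neq0$ satisfies

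$$g(y)+\varepsilon\le h'_\varepsilon(y)\qquad\text{or}\qquad g^\infty(y)\le h'_\varepsilon(y).$$

The second alternative says that $\varepsilon\ge\sup_{t>0}(tg^\infty(y)-h(ty))$. By (i), the first implies $f(y)\le0$ and $\omega(y)\le\varepsilon$. Conversely, let $y\ne0$ and $f(y)\le0$. Then $\omega(y)\le e(y)<\infty$ by (5), and $\omega(y)\ge f(ty)>0$ for small $t>0$. By (ii), the first alternative holds at $\varepsilon=\omega(y)$. This proves (9). □

Part (a) of the next corollary gives the exact scope of Dür's theorem. Part (c) gives the exact replacement for strong convexity in the necessity theorem of [2].

**Corollary 2** *(a) For fixed $h$, (SDI′) implies local minimality for every $g\in\Gamma$ if and only if (H) holds.*

*(b) If $\operatorname{diam}L_\delta\to0$, then local minimality implies (SDI′).*

*(c) For fixed $g$, local minimality implies (SDI′) for every $h\in\Gamma$ if and only if*

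$$\inf\{g(y)-2g(y/2)\mid y\in\operatorname{dom}g,\ \|y\|=r\}>0\quad\text{for all }r>0. \tag{10}$$

*Proof* (a) Combine Lemma 2 and Theorem 1(c).

(b) Let $f\ge0$ on $\rho B$, and suppose that (SDI′) fails. By (8) there are $y_k$ with $f(y_k)<0$ and $\delta_k:=\omega(y_k)\to0$. Then $\|y_k\|>\rho$, and for $0\le t\le\rho/\|y_k\|$,

$$tg(y_k)-\delta_k\le h(ty_k)\le g(ty_k)\le tg(y_k).$$

Thus $\rho y_k/\|y_k\|\in L_{\delta_k}$, a contradiction.

(c) On $L_\delta$ we have $g(y)-2g(y/2)\le3\delta$. So (10) implies $\operatorname{diam}L_\delta\to0$, and (b) applies. Conversely, suppose that $y_k\in\operatorname{dom}g$, $\|y_k\|=r$ and $d_k:=g(y_k)-2g(y_k/2)\to0$. Put $h:=g+\max\{0,\|\cdot\|-r/4\}$. The origin is a local minimiser, and $f(y_k/2)<0$. Applying (5) to $g$ and using $h\ge g$, we get $\omega(y_k/2)\le d_k$. By (8), (SDI′) fails. □

## 5 Growth at local minimisers

For $\varepsilon,\eta>0$, let $R(\varepsilon,\eta)$ be the supremum of the $s\ge0$ satisfying (3), and zero if there are none. Put $c_p:=(p-1)^{p-1}/p^p$ for $p>1$, and $c_1:=1$.

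**Theorem 4** *Assume (H). For every $p\ge1$,*

$$\max\Big\{0,\ \liminf_{0\ne y\to0}\frac{f(y)}{\|y\|^p}\Big\}=c_p\liminf_{\varepsilon,\eta\searrow0}\frac{R(\varepsilon,\eta)^p}{\eta^{p-1}}.$$

*Proof* For $\mu>0$, let

$$s_\mu(\eta):=\inf_{t>0}\frac{\mu t^p+\eta}{t}=\big(\mu\eta^{p-1}/c_p\big)^{1/p}.$$

Suppose that μ is less than the left side. Then $f\ge\mu'\|\cdot\|^p$ on $\rho B$ for some $\mu'>\mu$ and $\rho>0$. Since $h'_\varepsilon-\varepsilon\le h$, inequality (4) holds on $\operatorname{dom}g\cap\rho B$ with $s=s_\mu(\eta)$. For small ε and η we also have

$$\varepsilon+s\rho\le\varepsilon+\eta+\mu\rho^p\le\mu'\rho^p.$$

Lemma 1 gives $R(\varepsilon,\eta)\ge s_\mu(\eta)$, so the right side is at least μ.

Suppose next that μ is less than the right side. Then, for some $\delta>0$, (3) holds with $s=s_\mu(\eta)$ for all $\varepsilon,\eta\in(0,\delta)$. Choose $r$ with $\kappa(r)<\delta$. Lemma 2 gives $f(y)\ge s_\mu(\eta)\|y\|-\eta$ for $y\in rB$ and $\eta\in(0,\delta)$. For small $y\neq0$, take $\eta=(p-1)\mu\|y\|^p$ if $p>1$, and let $\eta\searrow0$ if $p=1$. In both cases $f(y)\ge\mu\|y\|^p$. □

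## 6 Discussion of related results

Inclusions with two parameters, as in (3), go back to Martínez-Legaz and Seeger [6]. They proved that $z\in\partial_\eta f(0)$ exactly when $z+\partial_\varepsilon h\subset\partial_{\varepsilon+\eta}g$ for *all* $\varepsilon\ge0$. Lemmas 1 and 2 localise this relation. First-order conditions that use only $\varepsilon=0$ are available in infinite dimension under additional regularity of the subdifferential of $h$ [1]. The case $p=1$ of Theorem 4 uses small positive ε instead, and needs only (H).

The "only if" parts of Theorem 1 concern a fixed $h$ and all $g\in\Gamma$, under the conventions of Assumption 1. They do not exclude that (I) or (II) holds for a particular pair, or for a narrower class of functions $g$, when (H) or (W) fails.

## References

1. Amahroq, T., Penot, J.-P., Syam, A.: On the subdifferentiability of the difference of two functions and local minimization. Set-Valued Anal. **16**(4), 413–427 (2008)
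2. Bomze, I.M., Lemaréchal, C.: Necessary conditions for local optimality in difference-of-convex programming. J. Convex Anal. **17**(2), 673–680 (2010)
3. Correa, R., López, M.A., Pérez-Aros, P.: Optimality conditions in DC constrained mathematical programming problems. arXiv:2207.14059 (2022)
4. Dür, M.: A parametric characterization of local optimality. Math. Methods Oper. Res. **57**, 101–109 (2003)
5. Hiriart-Urruty, J.-B.: From convex optimization to nonconvex optimization. Part I: Necessary and sufficient conditions for global optimality. In: Nonsmooth Optimization and Related Topics, pp. 219–239. Plenum Press, New York (1989)
6. Martínez-Legaz, J.E., Seeger, A.: A formula on the approximate subdifferential of the difference of convex functions. Bull. Aust. Math. Soc. **45**(1), 37–41 (1992)
7. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
8. Valkonen, T.: Refined optimality conditions for differences of convex functions. J. Glob. Optim. **48**, 311–321 (2010)
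9. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)
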